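# The Price of an ε-Net: Near-Tight Bounds for Stochastic Generative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative optimization improves a program by asking a language model for revisions and scoring them under noise. POLCA (Ren et al., 2026) stores its candidates in an ε-Net of size at most $N$. Its guarantee pays $N\sigma^2/\gamma^2$ for noise of scale $\sigma$, where $\gamma$ is the improvement that a proposal achieves with probability at least $1/K$. We determine how far this guarantee can be improved. We assume known parameters, rewards in $[0,B]$, $\sigma\ge\gamma$, $\min\{N,K,B/\gamma\}\ge12$, and a net that merges only programs whose rewards are within $\gamma/2$. Up to logarithmic factors, we find the minimax number of suboptimal selections, and the minimax number of evaluations when proposals are free. At high noise, the optimal coefficient of $\sigma^2/\gamma^2$ is successively $N$, $K$, $N^{1/4}K^{1/2}$ and $N^{1/6}K^{5/6}$ as $N$ grows, capped at $KB/\gamma$. The same proofs show that finding a $\gamma$-approximate local maximum of a noisy function, on an $N$-vertex digraph with a fixed out-degree bound $K\ge12$, takes $\tilde\Theta(\sqrt N+N^{1/6}\sigma^2/\gamma^2)$ queries in the worst case.

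## 1 Introduction

An LLM optimizer can produce many candidate programs, and each may need many evaluations before its quality is known. Ren et al. (2026) control this cost with a semantic filter, which admits a proposal only if its embedding is more than $\varepsilon$ away from everything in memory. The memory then holds at most $N=N_\varepsilon$ programs.

Suppose rewards lie in $[0,B]$, scores are $\sigma^2$-sub-Gaussian, and a proposal improves a suboptimal program by more than $\gamma$ with probability at least $\delta_0$. Write
$$K=1/\delta_0,\qquad L=B/\gamma,\qquad s=\sigma^2/\gamma^2.$$
Their main theorem bounds the expected number of suboptimal selections made by POLCA in $n$ iterations by
$$O\big((LK+sN)\log n\big).\tag{1}$$
The term $sN$ is the cost of estimating every stored program to accuracy $\gamma$. It is the only place where the net enters the bound, and no lower bound accompanies it.

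In this work, we find the correct dependence on $N$, up to logarithmic factors. We assume that the parameters are known, that $s\ge1$ and $N,K,L\ge12$, and that merged programs have rewards within $\gamma/2$. Define
$$\rho=\min\{N^{1/4}K^{1/2},\;N^{1/6}K^{5/6}\},\qquad \kappa=K+\rho .$$
Then the optimal replacement for $LK+sN$ in (1) is
$$\Phi=K\min\{N,L\}+\min\{\,sN,\;\;sLK,\;\;NK+s\kappa\,\}.\tag{2}$$

The first two entries of the last minimum come from familiar strategies: estimate the whole net, or climb one level at a time with repeated evaluations. Our contributions are the third entry and a lower bound that matches the whole expression. As $s\to\infty$, the coefficient of $s$ in $\Phi$ has the order of the smaller of $LK$ and the value below.

| Net size | Coefficient of $\sigma^2/\gamma^2$ |
|---|---|
| $N\le K$ | $N$ |
| $K\le N\le K^2$ | $K$ |
| $K^2\le N\le K^4$ | $N^{1/4}K^{1/2}$ |
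| $N\ge K^4$ | $N^{1/6}K^{5/6}$ |

For example, take $B=\sigma=1$, a fixed $\delta_0\le1/12$, and $N\asymp\gamma^{-2}$. Ignoring logarithms, (1) gives $\gamma^{-4}$ and level-by-level climbing gives $\gamma^{-3}$. The minimax rate is $\gamma^{-7/3}$.

The analysis treats the filter as a way to record a graph. When a proposal is rejected, we keep an edge from its parent to the stored program that it resembles. This turns the problem into local search on a digraph with noisy values. Repeating each query in the algorithm of Aldous (1983) solves that problem with $\tilde O(s\sqrt{NK})$ queries. For $12\le K\le N$ and $s\ge1$, we show that its worst-case complexity is $\tilde\Theta(\sqrt{NK}+s\kappa)$.

## 2 Problem Setup

**Problem Formulation.** An instance consists of a countable program space $\Theta$, an initial program $\theta_0$, a reward $\mu:\Theta\to[0,B]$, proposal laws $\Pi(\cdot\mid\theta)$, and an embedding $\phi$. There are two kinds of calls:

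- An *evaluation* of $\theta$ returns a $\sigma^2$-sub-Gaussian score with mean $\mu(\theta)$.
- A *proposal* from $\theta$ returns $\theta'\sim\Pi(\cdot\mid\theta)$.

Each call uses fresh randomness. An algorithm may be adaptive and randomized, and it can compute embeddings. It may call or output only $\theta_0$ and programs that have been proposed. A program is *suboptimal* if $\mu(\theta)\le B-\gamma$, and *near-optimal* otherwise.

**Assumption 1** (Strict improvement; Ren et al., 2026). If $\theta$ is suboptimal, then $\mathbb P_{\theta'\sim\Pi(\cdot\mid\theta)}[\mu(\theta')>\mu(\theta)+\gamma]\ge\delta_0$.

**Assumption 2** (Faithful net). Every set of programs with pairwise embedding distances above $\varepsilon$ has at most $N$ elements. Programs at distance at most $\varepsilon$ have rewards within $\gamma/2$.

The second sentence of Assumption 2 is not stated by Ren et al., whose proof treats an improving proposal as admitted to memory. Some such condition is needed for $N$ to carry information, since a constant embedding gives $N=1$ on every instance. In all our hard instances, distinct programs are more than $\varepsilon$ apart, so the filter removes only exact duplicates.

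Throughout, $N,K,L\ge12$, $s\ge1$, and algorithms know $N,B,\gamma,\delta_0,\sigma,\varepsilon$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Logarithms are natural.

**Evaluation and Objective.** We study three worst-case costs over instances satisfying both assumptions.

- $\mathsf R_n^*$ is the minimax expected number of suboptimal selections in $n\ge2$ rounds. In each round the algorithm selects a program and receives one score and one proposal. This is the count bounded in (1), since a POLCA iteration takes at most two rounds.
- $\mathsf E^*$ is the smallest cap on evaluations that allows a near-optimal output with probability at least $2/3$. Proposals are free.
- $\mathsf T^*$ is defined like $\mathsf E^*$, but counts both kinds of calls.

## 3 Algorithm

Our algorithm, NetSearch, makes most of its comparisons at low accuracy. In this section and its analysis we rescale rewards so that $\gamma=20$. Given a failure probability $\eta\le1/2$, set $\lambda=C\log(LK/\eta)$ for a large absolute constant $C$.

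**The Net as a Graph.** The memory $V$ starts as $\{\theta_0\}$. A proposal within distance $\varepsilon$ of a stored program is represented by one such program. Any other proposal is stored and represents itself. Hence $|V|\le N$. The *list* $\Gamma(v)$ is the set of representatives of $\lceil8K\lambda\rceil$ proposals from $v$. It is drawn when first needed and then kept.

**Estimates at Several Accuracies.** For $a\ge1$, let $\hat\mu_a(v)$ be the mean of $\lceil2\sigma^2\lambda/a^2\rceil$ fresh scores of $v$. It is also computed when first needed and then kept. It costs $O(\lambda(1+s/a^2))$ evaluations.

**Subroutines.**

- $\mathrm{Sample}(M,\Delta)$ draws $\lceil\lambda N/M\rceil$ independent uniform members of $V$ and returns one with the largest $\hat\mu_\Delta$.
- $\mathrm{Flood}(v,\Delta)$ uses breadth-first search along lists to find the set $F$ of programs reachable from $v$ by a path on which every $u$ has $\hat\mu_\Delta(u)\ge\hat\mu_\Delta(v)-2\Delta$. It returns a member of $F$ with the largest $\hat\mu_\Delta$.
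- $\mathrm{Climb}(v_0,J)$ runs steps $j=0,1,\dots$ with $a_j=\max\{1,(j-J)/3\}$. A program $u\in\Gamma(v_j)$ *survives* if $\hat\mu_{a_j}(u)\ge\hat\mu_1(v_j)-a_j$. If some survivor has $\hat\mu_1(u)\ge\hat\mu_1(v_j)+3$, the climb moves to $v_{j+1}=u$. Otherwise it returns $v_j$. When $J=\infty$, every $a_j$ is $1$.

> **Algorithm 1: NetSearch**
>
> 1. In *direct mode*, return $\mathrm{Climb}(\theta_0,\infty)$.
> 2. Otherwise, *crawl*: draw lists until every member of $V$ has one.
> 3. If $s\ge K$ and $N\ge K^4$, take the *flooding route*:
>    - Set $\Delta=\lceil(N/K)^{1/6}\rceil$, $M=\Delta^3$ and $v_0=\mathrm{Sample}(M,\Delta)$.
>    - Run $\mathrm{Climb}(v_0,\infty)$ for $8\Delta+1$ moves, reaching $v$. If it stops earlier, return its output.
>    - Return $\mathrm{Climb}(\mathrm{Flood}(v,\Delta),\infty)$.
> 4. Otherwise, take the *screening route*:
>    - Set $\Delta=\lceil N^{1/4}K^{-1/2}\rceil$, $M=\lceil\sqrt{N/s}+\sqrt N/\Delta\rceil$ and $v_0=\mathrm{Sample}(M,\Delta)$.
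>    - If $N<L^2K$, also run $\mathrm{Sample}(\lceil\sqrt{N/K}\rceil,\lceil\sqrt s\rceil)$. Replace $v_0$ by its output if that has a larger $\hat\mu_1$.
>    - Return $\mathrm{Climb}(v_0,4\Delta+1)$.

We use direct mode unless the third entry of the relevant minimum is strictly the smallest. The relevant minimum is the last one in (2) when counting selections, and the one defining $\Psi$ in (3) when counting evaluations.

## 4 Theoretical Analysis

All proofs are in Appendix A.

**Theorem 1** (Suboptimal selections). Under Assumptions 1 and 2, with known parameters, $N,K,L\ge12$ and $s\ge1$,
$$\min\Big\{n,\frac{\Phi}{\log L}\Big\}\;\lesssim\;\mathsf R_n^*\;\lesssim\;\Phi\,\log(LK)\log(LKn).$$
In addition, $\mathsf R_n^*\lesssim\Phi\log^2(LK)+sK\log K\,\log n$.

Since $\mathsf R_n^*\le n$, the minimax count is $\min\{n,\Phi\}$ up to logarithmic factors. The last minimum in (2) has the order of POLCA's term $sN$ exactly when $N\lesssim LK$ and $\min\{s,N\}\lesssim K$.

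The term $NK$ in (2) pays for the proposals made during the crawl. It disappears if only evaluations are charged. Define
$$\Psi=\min\{sN,\;sLK,\;A+s\kappa\},\qquad A=\min\{\sqrt{NK},LK\}+\sqrt{N\min\{s,K\}}.\tag{3}$$

**Theorem 2** (Evaluations). Under the hypotheses of Theorem 1,
$$\Psi/\log L\;\lesssim\;\mathsf E^*\;\lesssim\;\Psi\log^2(LK).$$
The lower bound holds with Gaussian scores, even if the algorithm is given $\Theta$ and $\Pi$ and may evaluate any program.

To interpret the exponent $1/6$, fix $K$ and let $s$ be large. Sampling and flooding inspect about $\sqrt N$ programs at accuracy $\Delta$, which costs $s\sqrt N/\Delta^2$. Another $O(\Delta)$ accurate moves, costing $s\Delta$, recover what the low accuracy lost. The two costs balance at $\Delta=N^{1/6}$.

The hard instance hides an ascent of height $\ell$ in about $\ell$ layers. Following the ascent costs about $s$ per layer. A high program, however, can be recognized with only $s/\ell^2$ scores. We therefore give each block of programs $\ell^2$ exits, so that looking ahead saves nothing. We give each layer $\ell^3$ blocks, so that jumping ahead saves nothing. This uses $N\approx\ell\cdot\ell^3\cdot\ell^2=\ell^6$ programs. For general $K$, the same count is $\ell\cdot K\ell^3\cdot\max\{K,\ell^2\}$, which yields both exponents in $\rho$.

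**Corollary 3** (Noisy local search). Let $12\le K\le N$ and $s\ge1$. Consider a known digraph with at most $N$ vertices and out-degree at most $K$, and an unknown real function on its vertices, queried with $\sigma^2$-sub-Gaussian noise. The task is to find, with probability at least $2/3$, a vertex that no out-neighbor exceeds by more than $\gamma$. The worst-case query complexity is $\sqrt{NK}+s\kappa$, up to factors polylogarithmic in $N$.

Finally, the linear dependence on $N$ in (1) is attained by POLCA itself, so a sharper analysis of that algorithm cannot remove it.

**Proposition 4.** For fixed parameters, there is an instance satisfying Assumptions 1 and 2 on which POLCA with its UCB priority evaluates suboptimal programs at least $(1-o(1))(N-1)s\log n$ times in expectation, as $n\to\infty$.

## 5 Related Work

**Generative Optimization.** The model, Assumption 1 and bound (1) are due to Ren et al. (2026). Fackeldey and Schütte (2026) give fitness-level upper bounds for generative selection, in which sub-Gaussian noise multiplies the evaluation cost by the squared noise-to-gap ratio. Our direct mode is this standard resampling approach. Li (2026) studies the stationary behavior of noisy keep-if-better search. We know of no earlier minimax characterization in terms of the size of the net.

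**Local Search.** The random warm start in Sample, the noiseless $O(\sqrt{NK})$ bound, and the use of a hidden path for lower bounds go back to Aldous (1983). Later lower bounds include Aaronson (2006), Zhang (2009), Brânzei, Choo and Recker (2023), and Brânzei, Panageas and Paparas (2026). Our layers play the role of Zhang's clock coordinate, and are wired as in a de Bruijn graph. These works use exact values, and the $\sqrt{NK}$ term of Corollary 3 is the classical rate. The new part is the noise term. For noisy values, Nguyen et al. (2019) give upper bounds for hill climbing and annealing under graph convexity conditions.

**Bandits.** The lower bound $s\min\{N,K\}$ is the usual one for best-arm identification (Mannor and Tsitsiklis, 2004). A $\log n$ coefficient that depends only on a neighborhood, or on the fraction of good arms, is known for unimodal bandits (Combes and Proutiere, 2014) and reservoir bandits (de Heide et al., 2021). Our technical lemma applies the change of measure of Auer et al. (2002) to a layer chosen by averaging, as in direct-sum arguments.

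## 6 Conclusion

For a faithful ε-Net and known parameters, with $s\ge1$ and $N,K,L\ge12$, we have determined the minimax cost of stochastic generative optimization up to logarithmic factors. At high noise and fixed $\delta_0$, the cost grows as the sixth root of the net size until it reaches the cost of plain climbing. The saving uses information that a novelty filter normally discards: which stored program each rejected proposal resembled.

**Limitations.** Logarithmic gaps remain. We do not treat unknown parameters, $\sigma<\gamma$, or $\delta_0>1/12$. Theorem 2 assumes that a proposal requires no evaluation, whereas Theorem 1 charges for every proposal. The lower bounds are worst-case statements, and informative text feedback or a smoother embedding may allow faster search. We report no experiments.

## Appendix A: Full Proof of Section 4

### A.1 Notation and the Technical Lemma

Let $k=\lfloor K\rfloor-2$, so that $k\ge\max\{10,K/2\}$. Every hard instance has at most $N$ programs, embedded at fixed points more than $\varepsilon$ apart. Assumption 2 therefore holds. Scores in Sections A.3–A.5 are Gaussian with variance $\sigma^2$.

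Let a finitely valued random variable $Z$ determine the instance. Write $P_q$ for the law of the response to a call $q$. For $i=1,\dots,r$, let $Y_i$ be a function of $Z$, and let $Q^i=(Q^i_q)_q$ be a *reference oracle* determined by $Y_i$. A reference oracle need not satisfy Assumption 1. Put
$$d_i(q)=\min\{1,\mathrm{KL}(Q_q^i\,\|\,P_q)\}.$$

**Lemma 5.** Suppose that:

1. There are deterministic numbers $\omega_i(q)$ with $\mathbb E[d_i(q)\mid Y_i]\le\omega_i(q)$ and $\sum_i\omega_i(q)\le\Lambda$ for every $q$.
2. For each $i$, every algorithm run against $Q^i$ outputs a program that is near-optimal for instance $Z$ with probability at most $1/5$.

Then every algorithm making at most $r/(100\Lambda)$ calls succeeds on instance $Z$ with probability less than $2/3$.

### A.2 Proof of Lemma 5

Let $q_1,q_2,\dots$ be the calls, and set $X_i=\sum_t\omega_i(q_t)$. Since $\sum_iX_i\le r/100$, some $i$ has $\mathbb EX_i\le1/100$ under the true oracle. Modify the algorithm to stop and output $\theta_0$ just before any call that would take $X_i$ above $1/10$. By Markov's inequality, this lowers its success probability by at most $1/10$.

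Fix $Z$. Call $q$ *large* if $d_i(q)=1$. Define a hybrid oracle $S$ that answers large calls using $Q^i$ and all others using $P$. Let $\mathbb P,\mathbb Q,\mathbb S$ be the laws of the modified run under the three oracles, and put $d=\mathbb E_{\mathbb Q}\sum_td_i(q_t)$.

The chain rule gives $\mathrm{KL}(\mathbb Q\|\mathbb S)\le d$. Also, $\mathbb Q(\text{some call is large})\le d$. The event "no call is large and the run fails" has the same probability under $\mathbb P$ and $\mathbb S$. By Pinsker's inequality,
$$\mathbb P(\text{success})\le\mathbb S(\text{success, or some call is large})\le\mathbb Q(\text{success})+d+\sqrt{d/2}.$$

Now average over $Z$. Given $Y_i$, the run against $Q^i$ is independent of $Z$. Condition 1 and the stopping rule thus give $\mathbb Ed\le1/10$. By Jensen's inequality, the original algorithm succeeds with probability at most
$$\tfrac1{10}+\tfrac15+\tfrac1{10}+\sqrt{1/20}<\tfrac23.\qquad\square$$

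### A.3 The Layered Instance

Fix integers $r,m,W\ge1$.

**Blocks.** A *block* is a rooted tree of depth $h=\lceil\log_km\rceil$. For $m=1$ it is a single vertex. For $m\ge2$, vertices of depth less than $h-1$ have $k$ children, and those of depth $h-1$ have $\lceil m/k^{h-1}\rceil\in[2,k]$ children.

A block has between $m$ and $2m$ leaves, and at most $4m$ vertices. A given vertex of depth $t\ge1$ lies on the path to a uniformly random leaf with probability at most
$$2^{1-t}/\min\{k,m\}.\tag{4}$$
Each leaf owns $k$ *exits*. Number the exits of a block $0,\dots,D-1$, so that $D\ge km$.

**Proposals.** Each layer $i\le r$ has $W$ blocks, indexed by $w\in\mathbb Z_W$. Layer $r+1$ has $W$ single vertices, which we regard as roots without exits. There are at most $5mrW$ vertices in all.

Let $\theta_0$ be the root of block $0$ in layer $1$. Every vertex has edges to $\theta_0$, to its own root, and to its children. Exit $z$ of block $w$ in layer $i$ is an edge from the leaf that owns it to root $Dw+z\bmod W$ in layer $i+1$. A proposal follows a uniformly random out-edge. There are at most $k+2\le K$ out-edges, so each has probability at least $\delta_0$.

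**Rewards.** Draw $Z_1,\dots,Z_r$ independently and uniformly from $\{0,\dots,D-1\}$. The *active* blocks are given by $w_1=0$ and $w_{i+1}=Dw_i+Z_i\bmod W$. The *trail* in layer $i\le r$ is the path in block $w_i$ from its root to the leaf owning exit $Z_i$. The *summit* is vertex $w_{r+1}$ of the last layer.

Set $b_i=(i-1)(h+1)$ and $\ell=r(h+1)+1$. Define the height
$$H(v)=\begin{cases}\ell&v\text{ is the summit},\\ b_i+t+1&v\text{ is on the trail in layer }i\text{, at depth }t,\\ b_i&v\text{ is elsewhere in the active block of layer }i,\\0&\text{otherwise},\end{cases}$$
and let $\mu(v)=B-2\gamma(\ell-H(v))$.

Only the summit is near-optimal. Every other vertex has an edge that gains at least $2\gamma$. An inactive vertex uses its edge to $\theta_0$, an active vertex off the trail uses its edge to its root, and a trail vertex continues along the trail or takes exit $Z_i$. The instance is therefore admissible whenever
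$$\ell\le L/2\qquad\text{and}\qquad5mrW\le N.\tag{5}$$

**Lemma 6.** If (5) holds and $W\ge10$, then $\mathsf E^*>r/(100\Lambda)$, where
$$\Lambda=\frac{9\cdot\mathbf 1[m>1]}{s\min\{k,m\}}+\min\Big\{1,\frac{2\ell^2}s\Big\}\Big(\frac rW+\frac2{km}\Big).$$

*Proof.* The proposal laws do not depend on $Z$. We give them to the algorithm, which then makes only evaluation calls, at any vertices it chooses.

Take $Y_i=(Z_1,\dots,Z_{i-1})$. The reference $Q^i$ uses the true heights in layers below $i$. In block $w_i$ of layer $i$, it uses $b_i+1$ at the root and $b_i$ elsewhere. All its other heights are $0$. A height discrepancy of $x$ gives divergence $2x^2/s$.

Fix a vertex $v$ in layer $j$. We bound $\mathbb E[d_i(v)\mid Y_i]$ in three cases.

*Case $i>j$.* The heights agree, so the bound is $0$.

*Case $i=j$.* The heights differ only if $v$ is on the trail at depth $t\ge1$, which requires $m>1$. They then differ by $t+1$. By (4), the expectation is at most
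$$\frac{2(t+1)^2\,2^{1-t}}{s\min\{k,m\}}\le\frac9{s\min\{k,m\}}.\tag{6}$$

*Case $i<j$.* The heights differ only if the block of $v$ is active, and then by at most $\ell$. We have
$$w_j\equiv D^{j-i}w_i+\sum_{t=i}^{j-1}D^{j-1-t}Z_t\pmod W.$$
Given $Y_i$, the sum is uniform on $\{0,\dots,D^{j-i}-1\}$. Hence, for every $w$,
$$\mathbb P(w_j=w\mid Y_i)\le1/W+D^{i-j}.\tag{7}$$
The expectation is at most $\min\{1,2\ell^2/s\}(1/W+D^{i-j})$.

Summing over $i$ and using $\sum_{t\ge1}D^{-t}\le2/(km)$ verifies condition 1 of Lemma 5. By (7) with $j=r+1$, an algorithm run against $Q^i$ names the summit with probability at most $1/W+1/D\le1/5$. This verifies condition 2. $\square$

### A.4 Proof of the Lower Bound in Theorem 2

**A star.** Take $\theta_0$ and $p=\min\{k,N-1\}\ge10$ other programs. Every proposal is uniform over these $p$ programs. One of them, chosen uniformly, has reward $B$. All remaining programs have reward $B-2\gamma$. Apply Lemma 5 with $r=1$, constant $Y_1$, the constant reference reward $B-2\gamma$, and $\Lambda=2/(sp)$. This gives
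$$\mathsf E^*\gtrsim s\min\{N,K\}.\tag{8}$$
If $N\le K$, then $\Psi\le sN$ and we are done. Assume $N>K$ from now on.

**Large blocks.** Set
$$y=\max\Big\{\frac\rho K,\;\sqrt{\frac N{sK\max\{s,K\}}}\Big\},\qquad\bar\ell=\min\{L/2,\;y/5\}.$$
We claim that
$$\mathsf E^*\gtrsim\frac{sK\bar\ell}{\log L}\gtrsim\frac{\min\big\{sLK,\;s\rho+\sqrt{N\min\{s,K\}}\big\}}{\log L}.\tag{9}$$
The second inequality follows from the definition of $y$. If $\bar\ell<5$, the first follows from (8). Otherwise, put $x=\min\{s,\bar\ell^2\}$ and choose
$$m=\max\{k,\lceil x\rceil\},\qquad r=\Big\lfloor\frac{\bar\ell-1}{h+1}\Big\rfloor,\qquad W=rk\lceil x\rceil.$$
Since $k\ge10$, we have $h\le1+2\log_k\bar\ell\le1+\log\bar\ell$. It follows that $r\ge1$, that $r\gtrsim\bar\ell/\log L$, and that $\ell\le\bar\ell\le L/2$.

For the size condition in (5), note that
$$5mrW\le20\,\bar\ell^2Kx\max\{K,x\}.$$
If $y=\rho/K$, then $y^4K^2\le N$ and $y^6K\le N$. Using $x\le\bar\ell^2$ and $\bar\ell\le y/5$, the right side is at most $20N/625$. If $y$ is the other term, using $x\le s$ bounds it by $20N/25$. So (5) holds.

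Finally, $\min\{1,2\ell^2/s\}\le2x/s$, and therefore
$$\Lambda\le\frac9{sk}+\frac{2x}s\cdot\frac3{kx}=\frac{15}{sk}.$$
Lemma 6 gives $\mathsf E^*>rsk/1500$, which proves (9).

**Single-vertex blocks.** Choose $m=1$, $r=\lfloor\min\{L/2-1,\sqrt{N/(5K)}\}\rfloor$ and $W=rk$. If $r\ge1$, then (5) holds and $\Lambda\le3/k$. Thus
$$\mathsf E^*\gtrsim\min\{LK,\sqrt{NK}\}.\tag{10}$$
If $r=0$, then $N<5K$, and (10) follows from (8).

Adding (8), (9) and (10) gives $\mathsf E^*\gtrsim\min\{sLK,A+s\kappa\}/\log L\ge\Psi/\log L$. $\square$

### A.5 Proof of the Lower Bound in Theorem 1

We first show that $\mathsf T^*\gtrsim\Phi/\log L$.

**A chain.** Take programs $0,\dots,r$, where $r=\lfloor\min\{N-1,L/2\}\rfloor$ and $\theta_0=0$. Program $i$ has reward $B-2\gamma(r-i)$. For $i<r$, it proposes $i+1$ with probability $\delta_0$. All other proposals return their parent. Reaching program $r$ requires $r$ successful proposals, and $T$ calls produce at most $T/K$ of them in expectation. By Markov's inequality,
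$$\mathsf T^*\gtrsim K\min\{N,L\}.$$

**Hidden exits.** Section A.4 gives $\mathsf T^*\ge\mathsf E^*\gtrsim\min\{sN,sLK,s\kappa\}/\log L$. Together with the chain, this suffices if $\kappa\ge LK$. Assume instead that $\kappa<LK$, which implies $N\le L^6K^2$. It remains to prove
$$\mathsf T^*\gtrsim\min\{sN,sLK,NK\}/\log L.\tag{11}$$

Let $r=\lfloor\min\{N/10,\,L/(12\log L)\}\rfloor$. If $r=0$, then $L$ is bounded by an absolute constant, and (8) gives (11). Otherwise, take the layered instance with $W=1$ and $m=\lfloor N/(5r)\rfloor\ge2$. Then
$$h+1\le2+6\log_kL+2\log_kK\le5\log L.$$
So $\ell\le5L/12+1\le L/2$, and (5) holds.

Change the proposal law at the leaves of layers $1,\dots,r$. A leaf off the trail always proposes its own root. The trail leaf proposes the next layer's root with probability $\delta_0$, and its own root otherwise. Assumption 1 still holds.

Let $Y_i=(Z_j)_{j\ne i}$. The reference $Q^i$ agrees with the true instance outside layer $i$. Inside layer $i$, the root has height $b_i+1$, all other vertices have height $b_i$, and every leaf proposes the root. Internal vertices keep their proposal laws. No program beyond layer $i$ is ever proposed in a run against $Q^i$, so condition 2 of Lemma 5 holds.

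A call in layer $j$ has $d_i=0$ for all $i\ne j$. For $i=j$, evaluations obey (6). Proposals differ only at the trail leaf, where the divergence is $-\log(1-\delta_0)\le2/K$. A given leaf is the trail leaf with probability at most $1/m$. We may therefore take
$$\Lambda=\max\Big\{\frac9{s\min\{k,m\}},\;\frac2{Km}\Big\}.$$
Lemma 5 gives $\mathsf T^*\gtrsim\min\{rsK,\,rsm,\,rKm\}$. Since $rm\ge N/10$ and $r\gtrsim\min\{N,L/\log L\}$, this proves (11).

**From calls to selections.** Let $t=\min\{n,\lfloor(\mathsf T^*-1)/2\rfloor\}$, and suppose $t\ge1$. Suppose some algorithm makes at most $t/3$ suboptimal selections in expectation on every instance. Run it for $t$ rounds and output one of its selections uniformly at random. This succeeds with probability at least $2/3$ using $2t<\mathsf T^*$ calls, a contradiction. Hence $\mathsf R_n^*\ge t/3$.

Also $\mathsf R_n^*\ge1$, because $\theta_0$ may be suboptimal. Therefore $\mathsf R_n^*\gtrsim\min\{n,\mathsf T^*\}$. $\square$

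### A.6 Analysis of NetSearch

We use the units $\gamma=20$. Call $v$ *stable* if
$$\mathbb P_{\theta'\sim\Pi(\cdot\mid v)}[\mu(\theta')>\mu(v)+3\gamma/4]<\delta_0/8.$$
By Assumption 1, stable programs are near-optimal. Whenever the crawl runs, the rule for choosing the mode gives $\kappa<\min\{N,LK\}$. In that case $K<N\le L^6K^2$.

**Lemma 7.** With probability at least $1-\eta$, NetSearch returns a stable program at the following cost.

- In direct mode, it uses $O(\lambda K\min\{N,L\})$ proposals and $O(\lambda s\min\{N,\lambda LK\})$ evaluations.
- Otherwise, it uses $O(\lambda NK)$ proposals and $O(\lambda^2(A+s\kappa))$ evaluations.

*Proof.* Define the good event by three requirements:

- Every computed estimate satisfies $|\hat\mu_a(v)-\mu(v)|\le a$.
- Every list drawn from an unstable $v$ contains some $u$ with $\mu(u)>\mu(v)+5$.
- Every run of $\mathrm{Sample}(M,\Delta)$ draws one of the best $\min\{M,|V|\}$ members of $V$.

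Given the past, each estimate, list or sample violates its requirement with probability at most $2e^{-\lambda}$. For lists, this holds because passing to a representative loses at most $\gamma/2$, which leaves a gain above $\gamma/4=5$.

Until the first violation, every move of Climb gains at least $3-2=1$. A climb therefore makes at most $20L$ moves, and each step uses one list and $O(K\lambda)$ estimates. The crawl, Sample and Flood use $O(N)=O(L^6K^2)$ lists and estimates. So any first violation occurs among the first $O(\lambda L^6K^2)$ operations. For large $C$, a union bound gives the good event probability at least $1-\eta$. We assume this event from now on.

**Correctness.** If $u\in\Gamma(v_j)$ has $\mu(u)>\mu(v_j)+5$, then $u$ survives and $\hat\mu_1(u)\ge\hat\mu_1(v_j)+3$. Hence the output of Climb has no such neighbor, and it is stable. The direct-mode costs follow because a climb visits at most $\min\{N,20L+1\}$ programs and all estimates are kept.

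For the other two routes, the crawl uses $O(\lambda NK)$ proposals, and no further proposals are needed. We count evaluations below with a factor $\lambda^2$ omitted.

**The starting point.** Call $v$ an *$(M,\Delta)$-start* if fewer than $M$ members of $V$ have reward above $\mu(v)+4\Delta$. The output of $\mathrm{Sample}(M,\Delta)$ is within $2\Delta$ of the best program drawn. Replacing it by a program with larger $\hat\mu_1$ loses at most $2\le2\Delta$ more. So $v_0$ is an $(M,\Delta)$-start for each pair of arguments passed to Sample. Each such call costs $O((1+N/M)(1+s/\Delta^2))$.

**The flooding route.** The first climb costs $O(sK\Delta)$. If it does not stop early, then $\mu(v)>\mu(v_0)+8\Delta$. Every $u\in F$ then satisfies
$$\mu(u)\ge\mu(v)-4\Delta>\mu(v_0)+4\Delta.$$
Thus $|F|<M$, and Flood costs $O(MK(1+s/\Delta^2))$.

Let $w$ be the output of Flood. We show by induction that every program $u$ visited by the last climb lies in $F$. This holds for $w$. Any later $u$ is in the list of a member of $F$, so $\hat\mu_\Delta(u)$ was computed. Moreover,
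$$\hat\mu_\Delta(u)\ge\mu(w)-\Delta\ge\hat\mu_\Delta(w)-2\Delta\ge\hat\mu_\Delta(v)-2\Delta,$$
so $u\in F$. By the choice of $w$, we get $\mu(u)\le\mu(w)+2\Delta$. The last climb therefore makes at most $2\Delta$ moves.

Since $N/M\le K\Delta^3=MK$, the total cost is
$$O(K\Delta^3+sK\Delta)=O\big(\sqrt{NK}+sN^{1/6}K^{5/6}\big).$$
This is $O(A+s\kappa)$, because $s\ge K$ and $N\ge K^4$.

**The screening route.** Let $J=4\Delta+1$. We have $N/M\le\min\{\sqrt{Ns},\Delta\sqrt N\}$, so the first sample costs $O(\sqrt{Ns}+s\sqrt N/\Delta+s)$. The second sample costs $O(\sqrt{NK})$, and runs exactly when $\sqrt{NK}<LK$.

Let $G$ be the number of moves, so that $G\le20L$. If the second sample ran, then $v_0$ is also a $(\lceil\sqrt{N/K}\rceil,\lceil\sqrt s\rceil)$-start, and so $G\le4\lceil\sqrt s\rceil+\lceil\sqrt{N/K}\rceil$. In either case,
$$KG\lesssim\min\{\sqrt{NK},LK\}+sK.$$

Steps $j\le J+3$ cost $O(sK\Delta)$. In later steps, computing the estimates $\hat\mu_{a_j}$ costs
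$$O\Big(\sum_{J+3<j\le G}K\Big(1+\frac s{(j-J)^2}\Big)\Big)=O(KG+sK).$$
A survivor $u$ at such a step has
$$\mu(u)\ge\mu(v_j)-3a_j\ge\mu(v_0)+j-(j-J)>\mu(v_0)+4\Delta.$$
These steps therefore have fewer than $M$ distinct survivors in total. Their estimates $\hat\mu_1$ cost $O(sM)$.

Substituting $M$ and $\Delta$, the total cost is
$$O\big(\min\{\sqrt{NK},LK\}+sK+\sqrt{Ns}+sN^{1/4}K^{1/2}\big).$$
The ratio of the third term to the fourth is $N^{1/4}/\sqrt{sK}$. This route is used in three cases:

- If $s<K$ and $N<K^4$, both terms appear in $A+s\kappa$.
- If $s<K$ and $N\ge K^4$, the third term dominates, and it appears in $A$.
- If $s\ge K$ and $N<K^4$, the fourth term dominates, and it appears in $s\kappa$.

In every case the cost is $O(A+s\kappa)$. $\square$

### A.7 Proof of the Upper Bounds in Theorems 1 and 2

We stop NetSearch and output $\theta_0$ if it would exceed the costs in Lemma 7. Taking $\eta=1/4$ proves the upper bound in Theorem 2. With the mode chosen according to (2), and since $A\le2NK$, it also yields a stable program with probability at least $3/4$ in $O(\Phi\log^2(LK))$ calls.

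For Theorem 1, implement each call by one selection. To test an output $v$, perform $t=\lceil13K\log n\rceil$ independent trials. Each trial draws a proposal $\theta'$ from $v$. It uses $O(s\log K)$ fresh scores to estimate $\mu(\theta')-\mu(v)$ within $\gamma/8$, except with probability $\delta_0/8$. It raises a flag if the estimate exceeds $7\gamma/8$. We accept $v$ if there are at most $t\delta_0/2$ flags.

If $v$ is stable, a trial raises a flag with probability at most $\delta_0/4$. By Markov's inequality, $v$ is accepted with probability at least $1/2$. If $v$ is suboptimal, the flag probability is at least $7\delta_0/8$. By the multiplicative Chernoff bound, $v$ is accepted with probability at most $\exp(-9t\delta_0/112)\le1/n$.

Repeat search and test, with fresh memory each time, until a program is accepted. Select that program in all remaining rounds. An attempt ends in acceptance with probability at least $3/8$, so there are at most $8/3$ attempts in expectation. The accepted program is thus suboptimal with probability at most $8/(3n)$. Hence
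$$\mathsf R_n^*\lesssim\Phi\log^2(LK)+sK\log K\,\log n.$$

If $N\ge K$, then $\Phi\ge sK$, and the other upper bound in Theorem 1 follows. If $N<K$, then $\Phi=K\min\{N,L\}+sN$. In that case, run direct mode once with $\eta=1/n$ and select its output thereafter. Lemma 7 gives $\mathsf R_n^*\lesssim\Phi\log(LKn)$. $\square$

### A.8 Proofs of Corollary 3 and Proposition 4

**Corollary 3.** Set $L=N$. Since $K\le N$, we have $\kappa\le2N$ and $\Psi\asymp\sqrt{NK}+s\kappa$. Each hard family in Section A.4 has a fixed graph of out-degree at most $K$, and its near-optimal vertex is the only valid answer. This gives the lower bound.

For the upper bound, run steps 3–4 of Algorithm 1 with $V$ the vertex set and $\Gamma$ the out-neighborhoods. Here $N<L^2K$, so the screening route always takes its second sample, and the cost analysis does not use the range of the function. In the union bound, a climb makes fewer than $N$ moves because $\hat\mu_1$ strictly increases along it. The proof of Lemma 7 then gives $O((\sqrt{NK}+s\kappa)\log^2N)$ queries, and an output that no out-neighbor exceeds by more than $\gamma/4$. $\square$

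**Proposition 4.** Let $\theta_0$ have reward $B$ and propose uniformly among $N-1$ other programs. Each of these has reward $B-2\gamma$ and always proposes $\theta_0$. Let all scores be exact, which is a special case of $\sigma^2$-sub-Gaussian noise.

POLCA selects a stored program maximizing $\hat\mu_\theta+2\sigma\sqrt{\log n/T_\theta}$, where $T_\theta$ counts the evaluations of $\theta$. The priority of a suboptimal program falls below $B$ once $T_\theta>s\log n$. So $\theta_0$ is selected $n-O(\log n)$ times, and its priority at its last selection is $B+o(1)$.

With probability $1-o(1)$, all other programs are in memory by then. Each must have priority at most $B+o(1)$ at that moment, which forces $T_\theta\ge(1-o(1))s\log n$. Summing over the $N-1$ suboptimal programs proves the claim. $\square$
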